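# A Short Proof of Quadratic-time Shapley Attribution for FANOVA Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohammadi, Muandet, Tiddi, Ten Teije and Chau showed that the posterior mean and variance of a Shapley value in a FANOVA Gaussian process (GP) can be computed exactly, in time quadratic in the number of features. Their proof finds the joint posterior of all $2^d$ components, sums its covariances over pairs of coalitions, and applies Newton's identities separately for each feature. We give a self-contained proof that needs none of these steps. We form the Shapley value under the prior, where the components are independent, and condition once. We then evaluate the remaining sums with a two-line recursion over the interaction order, whose second line is the efficiency axiom. The recursion treats all features together, so the quadratic bound holds for the whole attribution vector, and Newton's identities follow from it. The same argument proves the theorem on global, variance-based explanations.

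## 1 Introduction

The Shapley value [1] divides a prediction among $d$ features by averaging over exponentially many coalitions. For a probabilistic model the attribution is itself random, and one wants its variance as well as its mean. Exact answers are practical only when the model has enough structure.

*FANOVA GPs* [2, 3, 4] have such structure: there is one component for each feature subset, and its kernel is a product of one-dimensional kernels times a scale that depends on the size of the subset. The main theorem of Mohammadi et al. [5, Theorem 6] expresses the posterior mean and variance of each Shapley value through elementary symmetric polynomials (ESPs). With $n$ training points, Newton's identities evaluate these polynomials in $O(nd^2)$ operations per feature. Repeating this for every feature costs $O(nd^3)$.

Related work shares the computation between features by adding a further construction. For product kernels, the revised PKeX-Shapley algorithm [6] combines a table of prefix coefficients with a table of aggregated suffix coefficients. Blondel et al. [7] obtain leave-one-out ESPs by differentiating a dynamic program in reverse mode. ShaplEIG [8] first expands a generating polynomial and then divides out one factor at a time. QuadraSHAP [9] uses a Beta integral and Gauss–Legendre quadrature for product games, and ShapleyOG [10] extends that approach to Shapley covariances under a Hamming kernel.

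This paper shows that a single counting identity gives both the formulas of [5] and the shared computation. The contributions are:

1. **A shorter derivation of the moments.** Under the prior, a Shapley value is a sum of independent variables. Conditioning at the end leaves no cross terms to compute.
2. **One recursion for all features.** The Shapley shares of the interactions of order $q$ determine the shares of order $q+1$ in $O(d)$ operations per training point. This proves the local and global theorems, with quadratic cost for all features together.

The ingredients are classical. Lemma 1 is the dividend formula of Shapley and Harsanyi [1, 11]. Writing a Shapley posterior in terms of prior covariances is standard Gaussian conditioning, and appears in [10]. The recursion of Lemma 2 is known from inclusion probabilities in conditional Poisson sampling [12, 13] and from the Rasch model [14]. It is also the Faddeev–LeVerrier iteration for a diagonal matrix, and the telescoping that turns it into Newton's identities is well known (see [15]). What we contribute is the proof of the theorems of [5] from these facts, each of which is proved here.

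## 2 Preliminaries

**Notations.** Let $\mathcal D=\{1,\dots,d\}$ be the feature set. The training inputs are $\mathbf X\in\mathbb R^{n\times d}$, with columns $\mathbf X_j$, and the responses are $\mathbf y\in\mathbb R^n$. A subscript $\mathcal S\subseteq\mathcal D$ restricts an input to the features in $\mathcal S$. The symbol $\odot$ is the entrywise product. For an indexed family $\mathcal Z=(z_j)$ of numbers, vectors or matrices of one shape, put $z_{\mathcal S}=\bigodot_{j\in\mathcal S}z_j$, with $z_\varnothing$ the all-ones array $\mathbf 1$. The family with index $i$ deleted is $\mathcal Z_{-i}$. Running times count exact arithmetic operations.

### 2.1 The FANOVA GP model

Fix one-dimensional kernels $\tilde k_1,\dots,\tilde k_d$ and scales $\sigma_0^2,\dots,\sigma_d^2\ge0$. As in [5], the prior is $f(\mathbf x)=\sum_{\mathcal S\subseteq\mathcal D}f_{\mathcal S}(\mathbf x_{\mathcal S})$, where the $f_{\mathcal S}$ are independent centered GPs with

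$$
\operatorname{Cov}\big(f_{\mathcal S}(\mathbf x_{\mathcal S}),f_{\mathcal S}(\mathbf x'_{\mathcal S})\big)=\sigma_{|\mathcal S|}^2\prod_{j\in\mathcal S}\tilde k_j(x_j,x_j').
\tag{1}
$$

The FANOVA constraint is $\int\tilde k_j(s,t)\,dP_j(s)=0$ for all $t$, where $P_j$ is the law of feature $j$. We need it only in Section 4. Let $Q\in\{1,\dots,d\}$ be such that $\sigma_q=0$ for $q>Q$; the choice $Q=d$ is always allowed.

We observe $\mathbf y=f(\mathbf X)+\boldsymbol\epsilon$, with independent centered Gaussian noise. Let $\Sigma=\operatorname{Cov}(\mathbf y)$, assumed invertible, and $\boldsymbol\alpha=\Sigma^{-1}\mathbf y$.

Suppose $(g,\mathbf y)$ is centered and jointly Gaussian, and put $B=\operatorname{Cov}(\mathbf y,g)$. The residual $g-B^\top\Sigma^{-1}\mathbf y$ is uncorrelated with $\mathbf y$, hence independent of it. This gives the usual conditioning rule

$$
g\mid\mathbf y\ \sim\ \mathcal N\big(B^\top\boldsymbol\alpha,\ \operatorname{Cov}(g)-B^\top\Sigma^{-1}B\big).
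\tag{2}
$$

### 2.2 Shapley values of random games

The Shapley value of feature $i$ in a game $\nu:2^{\mathcal D}\to\mathbb R$ is

$$
\phi_i(\nu)=\sum_{\mathcal S\subseteq\mathcal D\setminus\{i\}}\frac{|\mathcal S|!\,(d-|\mathcal S|-1)!}{d!}\,\big(\nu(\mathcal S\cup\{i\})-\nu(\mathcal S)\big).
\tag{3}
$$

If $\nu$ is random, applying (3) to each realization defines the *stochastic Shapley value* [16].

**Lemma 1.** *If $\nu(\mathcal S)=\sum_{\mathcal T\subseteq\mathcal S}\mu_{\mathcal T}$ for all $\mathcal S$, then $\phi_i(\nu)=\sum_{\mathcal T\ni i}\mu_{\mathcal T}/|\mathcal T|$.*

**A recursion over the interaction order.** For a finite family $\mathcal Z$, define the following sums over subsets of its index set:

$$
e_q(\mathcal Z)=\sum_{|\mathcal S|=q}z_{\mathcal S},
\qquad
u_{q,i}(\mathcal Z)=\sum_{|\mathcal S|=q,\ \mathcal S\ni i}z_{\mathcal S}.
$$

Thus $e_0=\mathbf 1$ and $u_{0,i}=0$. We omit the argument when it is $\mathcal Z$.

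**Lemma 2.** *For every $q\ge1$ and every index $i$,*

$$
u_{q,i}=z_i\odot e_{q-1}(\mathcal Z_{-i})=z_i\odot(e_{q-1}-u_{q-1,i}),
\tag{4}
$$

$$
e_q=\frac1q\sum_j u_{q,j}.
\tag{5}
$$

*Consequently, with the entrywise power sums $p_s=\sum_j z_j^s$,*

$$
e_q=\frac1q\sum_{s=1}^q(-1)^{s-1}e_{q-s}\odot p_s.
\tag{6}
$$

By Lemma 1, $u_{q,i}/q$ is the share of feature $i$ in the interactions of order $q$. Equation (5) is therefore the efficiency axiom: the shares add up to the total. Equation (6) is Newton's recursion, which [5] takes as the definition of the ESPs. Since (6) and $e_0=\mathbf 1$ determine every $e_q$, the two definitions agree. This is our only use of (6).

## 3 Explaining a single prediction with stochastic Shapley values

**The local game.** Fix an input $\mathbf x$. The game studied in [5] is

$$
\nu_{\mathbf x}(\mathcal S)=\sum_{\mathcal T\subseteq\mathcal S}f_{\mathcal T}(\mathbf x_{\mathcal T}),
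$$

and we write $\phi_i=\phi_i(\nu_{\mathbf x})$. Put $\mathbf z_j=\tilde k_j(x_j,\mathbf X_j)\in\mathbb R^n$ and $\bar z_j=\tilde k_j(x_j,x_j)$, and let $\mathcal Z=(\mathbf z_j)_{j\in\mathcal D}$ and $\bar{\mathcal Z}=(\bar z_j)_{j\in\mathcal D}$.

**Theorem 3.** *With the ESPs given by (6), define*

$$
\boldsymbol\ell_i=\mathbf z_i\odot\sum_{q=0}^{d-1}\frac{\sigma_{q+1}^2}{q+1}\,e_q(\mathcal Z_{-i}),
\qquad
c_i=\bar z_i\sum_{q=0}^{d-1}\frac{\sigma_{q+1}^2}{(q+1)^2}\,e_q(\bar{\mathcal Z}_{-i}).
$$

1. *The posterior of $\phi_i$ is Gaussian, with mean $\boldsymbol\ell_i^\top\boldsymbol\alpha$ and variance $c_i-\boldsymbol\ell_i^\top\Sigma^{-1}\boldsymbol\ell_i$.*
2. *Given $\mathcal Z$, $\bar{\mathcal Z}$ and $\boldsymbol\alpha$, the vectors $\boldsymbol\ell_i$, the numbers $c_i$ and the posterior means can be computed for all $d$ features in a total of $O(ndQ)\subseteq O(nd^2)$ operations and $O(nd)$ memory.*

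Part 1 is Theorem 6 of [5]. Part 2 gives for all features the bound that their procedure attains for one. Each variance also requires the quadratic form $\boldsymbol\ell_i^\top\Sigma^{-1}\boldsymbol\ell_i$. As for an ordinary GP predictive variance, this costs $O(n^2)$ once $\Sigma$ has been factored. The method of [5] needs the same form, although its operation count does not list this cost.

The idea of the proof is that $c_i$ is the prior variance of $\phi_i$, and $\boldsymbol\ell_i$ is its prior covariance with $\mathbf y$. The details are in Appendix A.

### 3.1 The algorithm

Equations (4) and (5) translate directly into a loop.

> **Algorithm 1.** Input: a family $(z_i)_{i\in\mathcal D}$ and weights $a_1,\dots,a_Q$.
>
> 1. Set $e\leftarrow\mathbf 1$, and $u_i\leftarrow0$, $s_i\leftarrow0$ for all $i$.
> 2. For $q=1,\dots,Q$:
>    - $u_i\leftarrow z_i\odot(e-u_i)$ for all $i$;
>    - $e\leftarrow(u_1+\dots+u_d)/q$;
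>    - $s_i\leftarrow s_i+a_qu_i$ for all $i$.
> 3. Return $s_i=\sum_{q=1}^Qa_qu_{q,i}$ for all $i$.

For each array entry, the loop takes $5dQ$ operations and keeps $2d+1$ numbers. It divides only by the integers $q$, so zero, negative or repeated kernel values need no special treatment. Appendix B obtains the covariances between different features from its output.

## 4 Explaining the global variance with Shapley values

Let $X=(X_1,\dots,X_d)$ be a random input with independent coordinates $X_j\sim P_j$. Let $m_{\mathcal S}(\mathbf x_{\mathcal S})=\mathbb E[f_{\mathcal S}(\mathbf x_{\mathcal S})\mid\mathbf y]$ be the posterior mean of a component. Following Owen [17], the global game of [5] is

$$
v_G(\mathcal S)=\sum_{\mathcal T\subseteq\mathcal S}\mathbb V_X\big(m_{\mathcal T}(X_{\mathcal T})\big).
$$

Independent coordinates and posterior mean components are the conventions used in the proof of [5, Theorem 7]. As there, we assume that the matrices

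$$
\mathbf L_j=\int\tilde k_j(s,\mathbf X_j)\,\tilde k_j(s,\mathbf X_j)^\top dP_j(s)\in\mathbb R^{n\times n}
$$

are finite. Put $\mathcal L=(\mathbf L_j)_{j\in\mathcal D}$. The next result contains Theorems 7 and 8 of [5].

**Theorem 4.** *The global Shapley value is $\phi_i(v_G)=\boldsymbol\alpha^\top\mathbf M_i\boldsymbol\alpha$, where*

$$
\mathbf M_i=\sum_{\mathcal S\ni i}\frac{\sigma_{|\mathcal S|}^4}{|\mathcal S|}\,\mathbf L_{\mathcal S}
=\mathbf L_i\odot\sum_{q=0}^{d-1}\frac{\sigma_{q+1}^4}{q+1}\,e_q(\mathcal L_{-i}).
$$

*Given $\mathcal L$ and $\boldsymbol\alpha$, all $d$ values can be computed in a total of $O(n^2dQ)\subseteq O(n^2d^2)$ operations.*

## 5 Illustration

Take $d=3$ and one training point, and explain the prediction at that point. Let $\mathcal Z=\bar{\mathcal Z}=(1,2,3)$, and let all scales and the noise variance equal $1$. Algorithm 1 produces the following values.

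| $q$ | $u_{q,1}$ | $u_{q,2}$ | $u_{q,3}$ | $e_q$ |
|---|---|---|---|---|
| 1 | $1$ | $2$ | $3$ | $6$ |
| 2 | $1(6-1)=5$ | $2(6-2)=8$ | $3(6-3)=9$ | $22/2=11$ |
| 3 | $1(11-5)=6$ | $2(11-8)=6$ | $3(11-9)=6$ | $18/3=6$ |

Here $\Sigma=(1+6+11+6)+1=25$. For feature 2 we find $\ell_2=2+\frac82+\frac63=8$ and $c_2=2+\frac84+\frac69=\frac{14}3$. Its Shapley value has posterior mean $\frac{8}{25}y$ and variance $\frac{14}{3}-\frac{64}{25}=\frac{158}{75}$.

## 6 Discussion

The proof in [5] is elementary, but it passes through several intermediate results that turn out to be unnecessary. Conditioning first makes the components correlated. One must then derive their posterior covariance [5, Proposition 3], sum it over pairs of coalitions, and factor the double sum [5, Proposition 4]. Conditioning last removes both propositions.

On the computational side, [5] cites Newton's identities and runs them on $d$ different families. Sharing the work in the manner of [6] takes two further propositions and two tables. Here the two counting equations (4) and (5) do all of this, without generating polynomials, differentiation or quadrature.

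Our claims concern exact arithmetic. Like Newton's identities, equation (4) involves subtraction, and it can lose accuracy in floating point when the kernel values differ greatly in size or $Q$ is large. The methods of [6] and [5, Appendix C.2] were designed to avoid this problem and remain preferable in that setting.

## A Proofs

### A.1 Proof of Lemma 1

The weight in (3) is the probability that $\mathcal S$ is the set of predecessors of $i$ in a uniformly random ordering of $\mathcal D$. In any ordering, the marginal contribution of $i$ is the sum of $\mu_{\mathcal T}$ over the sets $\mathcal T$ whose last member is $i$. A given $\mathcal T\ni i$ has this property with probability $1/|\mathcal T|$. ∎

### A.2 Proof of Lemma 2

A $q$-set containing $i$ consists of $i$ and a $(q-1)$-set avoiding $i$. The $(q-1)$-sets avoiding $i$ are all the $(q-1)$-sets except those containing $i$. This gives both equalities in (4). In $\sum_ju_{q,j}$ every $q$-set is counted $q$ times, which gives (5).

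Substituting (4) into itself until $u_{0,i}=0$ is reached yields $u_{q,i}=\sum_{s=1}^q(-1)^{s-1}z_i^s\odot e_{q-s}$. Inserting this in (5) gives (6). ∎

### A.3 Proof of Theorem 3

By Lemma 1,

$$
\phi_i=\sum_{\mathcal S\ni i}\frac{f_{\mathcal S}(\mathbf x_{\mathcal S})}{|\mathcal S|},
\tag{7}
$$

so $(\phi_i,\mathbf y)$ is centered and jointly Gaussian under the prior. The components and the noise are independent. Hence, by (1), $f_{\mathcal S}(\mathbf x_{\mathcal S})$ has variance $\sigma_{|\mathcal S|}^2\bar z_{\mathcal S}$, and its covariance with $\mathbf y$ is $\sigma_{|\mathcal S|}^2\mathbf z_{\mathcal S}$. Collecting the independent terms of (7) by size gives

$$
\operatorname{Cov}(\mathbf y,\phi_i)=\sum_{q=1}^d\frac{\sigma_q^2}{q}\,u_{q,i}(\mathcal Z),
\qquad
\operatorname{Var}(\phi_i)=\sum_{q=1}^d\frac{\sigma_q^2}{q^2}\,u_{q,i}(\bar{\mathcal Z}).
\tag{8}
$$

By the first equality in (4), these are $\boldsymbol\ell_i$ and $c_i$. Part 1 now follows from (2).

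For part 2, run Algorithm 1 on $\mathcal Z$ with $a_q=\sigma_q^2/q$, and on $\bar{\mathcal Z}$ with $a_q=\sigma_q^2/q^2$. By (4) and (5), round $q$ ends with $u_i=u_{q,i}$ and $e=e_q$, so the outputs are the sums in (8). There are $Q$ rounds, each using $O(nd)$ operations on the same $O(nd)$ memory. The $d$ inner products with $\boldsymbol\alpha$ take another $O(nd)$ operations. ∎

### A.4 Proof of Theorem 4

By (2), $m_{\mathcal S}(\mathbf x_{\mathcal S})=\sigma_{|\mathcal S|}^2\mathbf z_{\mathcal S}^\top\boldsymbol\alpha$. At the random input $\mathbf x=X$, the vectors $\mathbf z_j$ are independent. They have mean zero by the FANOVA constraint, and second moments $\mathbf L_j$. For nonempty $\mathcal S$, taking expectations entry by entry gives $\mathbb E_X[\mathbf z_{\mathcal S}]=0$ and $\mathbb E_X[\mathbf z_{\mathcal S}\mathbf z_{\mathcal S}^\top]=\mathbf L_{\mathcal S}$. Therefore

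$$
\mathbb V_X\big(m_{\mathcal S}(X_{\mathcal S})\big)=\sigma_{|\mathcal S|}^4\,\boldsymbol\alpha^\top\mathbf L_{\mathcal S}\boldsymbol\alpha,
$$

and Lemma 1 gives $\phi_i(v_G)=\boldsymbol\alpha^\top\mathbf M_i\boldsymbol\alpha$ with the first expression for $\mathbf M_i$. That expression equals $\sum_{q=1}^d(\sigma_q^4/q)\,u_{q,i}(\mathcal L)$, which is the second expression by (4). Algorithm 1 computes all the $\mathbf M_i$ in $O(n^2dQ)$ operations, and the quadratic forms take $O(n^2d)$ more. ∎

## B The Full Covariance Matrix

Theorems 3 and 4 do not depend on this appendix, which covers the joint posterior treated in [5, Appendix C.1]. Identity (9) is the analogue of a known formula for joint inclusion probabilities in sampling (see [18]).

**Proposition 5.** *The posterior of $(\phi_1,\dots,\phi_d)$ is Gaussian, with covariances $C_{ij}-\boldsymbol\ell_i^\top\Sigma^{-1}\boldsymbol\ell_j$, where*

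$$
C_{ij}=\sum_{\mathcal S\supseteq\{i,j\}}b_{|\mathcal S|}\,\bar z_{\mathcal S},\qquad b_q=\sigma_q^2/q^2.
$$

*The matrix $C$ can be computed in $O(d^2)$ operations. Given $\Sigma^{-1}$, the posterior covariance matrix therefore costs $O(nd^2+n^2d)$.*

*Proof.* By (7) and independence, $C$ is the prior covariance of $(\phi_1,\dots,\phi_d)$, so (2) gives the first claim.

The diagonal entries $C_{ii}=c_i$ come from Algorithm 1 in $O(dQ)$ operations. For $i\ne j$, put $R=\sum_{\mathcal T\subseteq\mathcal D\setminus\{i,j\}}b_{|\mathcal T|+1}\bar z_{\mathcal T}$. Then $c_i-C_{ij}=\bar z_iR$ and $c_j-C_{ij}=\bar z_jR$. Eliminating $R$ gives

$$
(\bar z_i-\bar z_j)\,C_{ij}=\bar z_ic_j-\bar z_jc_i.
\tag{9}
$$

This determines $C_{ij}$ in $O(1)$ operations whenever $\bar z_i\ne\bar z_j$.

Pairs $i\neq j$ that share the same value $\bar z_i=\bar z_j$ have the same $C_{ij}$, by symmetry. It remains to treat one pair for each of at most $d/2$ repeated values. For such a pair, let $t_q$ be the sum of $\bar z_{\mathcal S}$ over the $q$-sets containing both $i$ and $j$. Removing $j$, as in the proof of (4), gives

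$$
t_0=0,\qquad t_q=\bar z_j\big(u_{q-1,i}(\bar{\mathcal Z})-t_{q-1}\big).
$$

With the values $u_{q,i}(\bar{\mathcal Z})$ retained from Algorithm 1, $C_{ij}=\sum_{q=1}^Qb_qt_q$ costs $O(Q)$ operations. The total for $C$ is $O(d^2)$.

Finally, the vectors $\Sigma^{-1}\boldsymbol\ell_j$ cost $O(n^2d)$, and their inner products with the $\boldsymbol\ell_i$ cost $O(nd^2)$. ∎
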